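# Testing Cross-Sectional Dependence in Unlabeled Gaussian Clusters: Three Functionals Determine the Distance from Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a cluster of homoskedastic Gaussian errors is from independence when it is not known which units are correlated. For every correlation matrix whose smallest eigenvalue is bounded away from zero, and for every cluster size, three functionals give the total variation distance up to a constant factor. They are the sum of the correlations, the sum of their squares, and the sum of the squared row sums. The same formula gives the Hellinger distance, and hence the number of clusters needed for detection, when all correlations stay below half of the eigenvalue bound. The constant one half cannot be increased. Under this condition, and with similar clusters, a regression test based on cluster sums and sums of squares attains the optimal detection rate against each alternative.

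## 1. Introduction

Clustering the standard errors protects against correlated regression errors, but it costs precision when the errors are independent. One would therefore like to test for within-cluster dependence. In a cross-section this is difficult, because each cluster is seen once and the links between its units are usually not recorded.

In panels, the LM test of Breusch and Pagan (1980) and the CD test of Pesaran (2021) estimate each pairwise correlation over time. Moran's (1948) test needs a list of neighbors. MacKinnon et al. (2023) test the level of clustering through the variance of regression scores, and Kojevnikov and Song (2023) give impossibility results for large clusters. Dey et al. (2026) point out that clustered cross-sections with unrestricted covariance lack a counterpart of the CD test. They test for weak dependence by regressing normalized squared scores on cluster size. Their test needs unequal sizes, and it misses dependence that leaves the score variance unchanged. This raises the question of what any test could detect from such data.

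For independence against a correlation matrix $R$ with known labels, the total variation distance is of order $\min\{1,\|R-I\|_F\}$ (Devroye et al. 2018). Without labels, the results we know concern special structures. Arias-Castro et al. (2012) treat one hidden equicorrelated block. They show that the likelihood ratio usually has infinite variance, and they name general correlation structures as an open challenge. Bai and Hsing (2005) and Elimelech and Huleihel (2024) treat hidden matchings. Han and Niles-Weed (2024) and Liang and Han (2025) compare permuted *independent* observations with an i.i.d. sample.

This paper answers the question for homoskedastic Gaussian errors and the null hypothesis of independence. For every $N\times N$ correlation matrix with $\lambda_{\min}(R)\ge c>0$, the total variation distance of the unlabeled cluster from independence is of order

$$
\min\Big\{1,\ \frac1N\Big|\sum_{i\ne j}R_{ij}\Big|+\frac1N\sum_{i\ne j}R_{ij}^2+\frac1{N^{3/2}}\sum_i\Big(\sum_{j\ne i}R_{ij}\Big)^2\Big\}.
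$$

The constants depend only on $c$. No sparsity, decay, factor structure or bound on $\lambda_{\max}(R)$ is assumed. The first two terms are the population quantities behind the CD and LM tests. The third measures whether some units are much more connected than others, and it cannot be omitted.

Section 2 states this result, its Hellinger version and the resulting test. Section 3 works out four designs, and Section 4 concludes. All proofs are in Appendix A.

## 2. Methodology

### 2.1 Model and dependence structure

There are $G$ clusters of sizes $N_g\ge2$, and

$$
Y_g=X_g\theta+\epsilon_g,\qquad g=1,\dots,G.
$$

The stacked regressor matrix $X$ is non-stochastic, has full column rank, and has a fixed number of columns. For a correlation matrix $R$, let $P_R$ be the law of an $N(0,R)$ vector whose coordinates are put in uniformly random order.

**Assumption 1.** The $\epsilon_g$ are independent, and $\epsilon_g/\sigma\sim P_{R_g}$ for some $\sigma>0$.

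We test $H_0:R_g=I$ for all $g$. The random order expresses that neither the listing of the units nor their covariates reveals who is linked to whom. Impossibility results under this assumption also hold for the worst case over fixed orders.

**Assumption 2.** For constants $0<c<1$ and $0<\rho\le1-c$, each $R_g$ belongs to the class $\mathcal R(c,\rho)$ of correlation matrices with $\lambda_{\min}(R)\ge c$ and $\max_{i\ne j}|R_{ij}|\le\rho$.

The eigenvalue bound, which Dey et al. (2026) also impose, implies $|R_{ij}|\le1-c$. Taking $\rho=1-c$ therefore adds no restriction. Weak, semi-strong and strong dependence are all allowed.

**Definition 1.** For an $N\times N$ correlation matrix $R$, write $A=R-I$ and $r=A\mathbf 1$. Set

$$
s_1=\frac{\mathbf 1'A\mathbf 1}{N},\qquad s_2=\frac{\|A\|_F^2}{N},\qquad s_3=\frac{\|r\|^2}{N^{3/2}},\qquad \Delta(R)=|s_1|+s_2+s_3 .
$$

These functionals are visible in two symmetric statistics. Let $\xi=N^{-1/2}\sum_ix_i$ and $\zeta=(2N)^{-1/2}\sum_i(x_i^2-1)$. The covariance formula for Gaussian quadratic forms gives, under $P_R$,

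$$
\mathbb E\xi^2=1+s_1,\qquad \mathbb E\zeta^2=1+s_2,\qquad \frac{\mathbb E\,\xi^2\zeta}{\sqrt2}=\frac{1+2s_1}{\sqrt N}+s_3. \tag{1}
$$

The effect of the mean squared correlation on the histogram of a Gaussian vector is familiar from Efron (2007).

### 2.2 Distance from independence

Write $\mathrm{TV}$ for total variation distance and $\mathrm H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le\mathrm H$. Put

$$
q_*=\frac{2-c}{1-c+\rho}.
$$

We always have $q_*>1$, and $q_*>2$ exactly when $\rho<c/2$.

**Theorem 2.1.** *Let $N\ge2$ and $R\in\mathcal R(c,\rho)$.*

1. *For a constant $C$ depending only on $c$,*
$$
C^{-1}\min\{1,\Delta(R)\}\le \mathrm{TV}(P_R,P_I)\le C\min\{1,\Delta(R)\}.
$$
*The lower bound holds even if only $(\xi,\zeta)$ is observed.*

2. *If $1\le q\le2$ and $q<q_*$, then $\mathrm H^2(P_R,P_I)\le C\Delta(R)^q$, with $C$ depending only on $(c,\rho,q)$. In particular, if $\rho<c/2$, then*
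$$
\mathrm H(P_R,P_I)\asymp\min\{1,\Delta(R)\}. \tag{2}
$$

Formula (2) needs no separate bound on the correlations when $c>2/3$.

The theorem rests on the following effect. When labels are hidden, a perturbation of one unit can be spread over all similar units, which reduces its size by a factor $N^{-1/2}$. One link, a doubled link and two links with a common unit involve two, two and three units. They produce $s_1$, $s_2$ and $s_3$. Lemma A.2 makes the spreading precise, and Lemma A.4 shows that no further functional is needed.

The restriction in (2) reflects a real change of behavior.

**Proposition 2.1.** *Let $1/3<\rho<1$ and $c=1-\rho$, so that $q_*<2$. For every $q>q_*$, the ratio $\mathrm H^2(P_R,P_I)/\Delta(R)^q$ is unbounded over $N$ and $R\in\mathcal R(c,\rho)$.*

Letting $\rho\downarrow1/3$ shows that neither the constant $1/2$ nor the constant $2/3$ above can be improved. Beyond the threshold, rare large values of a shock to a small subgroup can be more informative than the three moments in (1).

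Now let $\mathrm{Err}$ be the smallest sum of the two error probabilities for testing $H_0$ against given $R_1,\dots,R_G$, when $\theta$ and $\sigma$ are known. Let $D_G=\sum_g\min\{1,\Delta(R_g)\}^2$.

**Theorem 2.2.** *Under Assumptions 1 and 2 with $\rho<c/2$, there is $C=C(c,\rho)$ such that, for all $G$ and all cluster sizes,*

$$
1-C\sqrt{D_G}\le\mathrm{Err}\le e^{-D_G/C}.
$$

*If $\max_g\Delta(R_g)\le1/C$, then also $\mathrm{Err}\ge\frac12e^{-CD_G}$. If all clusters share one matrix $R\neq I$, the smallest $G$ with $\mathrm{Err}\le1/3$ is*

$$
G^*(R)\asymp\max\{1,\Delta(R)^{-2}\}.
$$

**Remark 1.** Applying one strictly increasing function to every coordinate changes neither distance. Theorem 2.1 therefore also holds for Gaussian copulas with a common continuous marginal. Its upper bounds hold after any coordinatewise transformation, including the thresholding in a probit model.

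### 2.3 Proposed test

Let $e_g$ be the pooled least squares residuals and $\hat\sigma^2=\sum_g\|e_g\|^2/\sum_gN_g$. Let $\hat\xi_g$ and $\hat\zeta_g$ be $\xi$ and $\zeta$ evaluated at $e_g/\hat\sigma$. Guided by (1), define

$$
\hat s_1=\frac1G\sum_g\hat\xi_g^2-1,\qquad
\hat s_2=\frac1G\sum_g\hat\zeta_g^2-1,\qquad
\hat s_3=\frac1G\sum_g\Big(\frac{\hat\xi_g^2\hat\zeta_g}{\sqrt2}-\frac1{\sqrt{N_g}}\Big),
$$

and

$$
W=G\big(\hat s_1^2/2+\hat s_2^2/2+\hat s_3^2\big).
$$

Under $H_0$, the law of $W$ is free of $(\theta,\sigma)$ and can be simulated. Rejecting when $W$ exceeds the $1-\alpha$ quantile of this law gives level $\alpha$ in finite samples.

Write $s_{jg}$ for the functionals of $R_g$, $\bar s_j$ for their averages over $g$, and $\bar\Delta=|\bar s_1|+\bar s_2+\bar s_3$. Cluster sizes and matrices may change with $G$.

**Assumption 3.** For a constant $K$, all $g$ and $j=1,2,3$,

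$$
N_g\le K\min_hN_h,\qquad X_g'X_g\preceq \frac KG X'X,\qquad |s_{jg}|\le K\big(|\bar s_j|+G^{-1/2}\big).
$$

Equal cluster sizes are allowed, and there is no restriction on their growth relative to $G$.

**Theorem 2.3.** *Let Assumptions 1 and 3 hold and let $G\to\infty$.*

1. *Under $H_0$, $W=O_P(1)$. If $\sqrt G\,\bar\Delta\to\infty$, then $W\to\infty$ in probability, so the test is consistent at every level.*
2. *Suppose also that Assumption 2 holds with $\rho<c/2$. If $\sqrt G\,\bar\Delta\not\to\infty$, no sequence of tests has both error probabilities tending to zero, even if it uses $\theta$, $\sigma$ and the matrices $R_g$.*

## 3. Illustrations

The table applies Theorem 2.2 to four designs with large even $N$. The signs $v_i\in\{-1,1\}$ sum to zero. All entries are analytic orders of magnitude.

| Design | $R_{ij}$ for $i\ne j$ | $\lambda_{\max}(R)$ | Leading term | $G^*(R)$ |
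|---|---|---|---|---|
| Common shock | $a/N$, with $0<a\le1$ | $1$ | $s_1\asymp a$ | $a^{-2}$ |
| Balanced factor | $\lambda v_iv_j/N$, with $1\le\lambda\le\sqrt N$ | $\lambda$ | $s_2\asymp\lambda^2/N$ | $N^2/\lambda^4$ |
| Opposed halves | $(v_i+v_j)/(4N)$ | $1$ | $s_3\asymp N^{-1/2}$ | $N$ |
| Hidden subcluster | fixed $\rho<1/3$ among $m$ units, $2\le m\le\sqrt N$ | $m$ | $s_1\asymp s_2\asymp m^2/N$ | $N^2/m^4$ |

The largest eigenvalue does not rank the designs by difficulty. The weakly dependent common shock with $a=1$ needs a bounded number of clusters. The semi-strong balanced factor with $\lambda=N^{1/4}$ needs a number of order $N$.

The third design shows why $s_3$ is needed. There $s_1=0$, so the cluster sum has exactly its null distribution. Also $s_2\asymp1/N$, which alone would suggest that $N^2$ clusters are needed. The covariance between the squared cluster mean and the cluster sum of squares reveals the dependence with order $N$ clusters.

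## 4. Conclusion

For unlabeled homoskedastic Gaussian clusters with an eigenvalue floor, three functionals determine the total variation distance from independence. When correlations stay below half of that floor, they also determine the number of clusters needed for detection. Cluster sums and sums of squares then lose only a constant factor.

The null hypothesis here is independence, which is narrower than weak dependence. The statistic $W$ also reacts to heteroskedasticity and non-normality. We have not determined the Hellinger distance matrix by matrix when $\rho\ge c/2$.

## Appendix A. Proofs

For matrices, $\|\cdot\|$ is the spectral norm. For random elements, $\|\cdot\|_p$ is the $L^p$ norm. Tensor products of Hilbert spaces carry the Hilbert–Schmidt norm. We use three standard Gaussian facts (Janson 1997; Boucheron et al. 2013).

* **(F1) Poincaré inequality and concentration.** If $U$ is Gaussian with covariance $\Sigma$ and $h$ is Lipschitz and Hilbert-valued, then $\mathbb E\|h-\mathbb Eh\|^2\le\|\Sigma\|\sum_i\mathbb E\|\partial_ih\|^2$. If $h$ is real and 1-Lipschitz, then $\mathbb P(h\le\mathbb Eh-t)\le e^{-t^2/(2\|\Sigma\|)}$.
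* **(F2) Nelson's inequality.** The Ornstein–Uhlenbeck operator $T_\varrho$ multiplies the Hermite component of degree $m$ by $\varrho^m$. For $1<p_1\le p_2$, it is a contraction from $L^{p_1}$ to $L^{p_2}$ if $\varrho^2\le(p_1-1)/(p_2-1)$. This extends to Hilbert-valued $h$, because $\|T_\varrho h\|\le T_\varrho\|h\|$. It also implies that the $L^p$ norms, $2\le p<\infty$, of Gaussian polynomials of bounded degree are comparable.
* **(F3) Interpolation.** If $U\sim N(0,\Sigma+tD)$ and $h$ is smooth with bounded derivatives, then $\frac d{dt}\mathbb Eh(U)=\frac12\sum_{i,j}D_{ij}\mathbb E\,\partial_i\partial_jh(U)$.

### A.1 Four lemmas

Fix $c,\rho,q$ as in Theorem 2.1(2), and let $q'$ be conjugate to $q$. In this subsection, constants depend only on $(c,\rho,q)$, and $N$ exceeds such a constant.

Put $\tau=1-c$. An $N(0,R)$ vector is the sum of $U\sim N(0,R-cI)$ and independent $N(0,cI)$ noise. Choose

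$$
\max\{q(\tau+\rho),2\tau\}<\kappa<c+2\tau,
$$

and let $w(x)=e^{x^2/(2\kappa)}$. The pair $(U_i,U_j)$ has covariance eigenvalues at most $\tau+\rho$. Hence, for some $\eta\in(0,1)$,

$$
\|w(U_i)^2\|_{1+\eta}\le C,\qquad \|w(U_i)w(U_j)\|_q\le C\quad(i\ne j). \tag{3}
$$

Choose $v/2<v_0<v<c$ and $0<\tau_0<\tau$ such that $\kappa_1:=2v_0-v+2\tau_0>\kappa$. Set

$$
\gamma=2\tau_0/\kappa_1<1,\qquad u_*=\sqrt{\kappa\log N},\qquad \mathcal M=\{m\in\mathbb Z:|m|\le\gamma(u_*+1)+1\}.
$$

For $m\in\mathcal M$, let $I_m=[m-\frac12,m+\frac12)$ and $n_m=c_0Ne^{-m^2/(2\tau_0)}$, where $c_0>0$ is fixed in the next proof. Since $m^2/(2\tau_0)\le(\gamma\kappa/\kappa_1+o(1))\log N$, all the $n_m$ exceed a fixed positive power of $N$.

Call $u\in\mathbb R^N$ *regular* if each $I_m$ contains at least $n_m$ of its coordinates.

**Lemma A.1.** *If $R\in\mathcal R(c,\rho)$ and $s_2\le1$, then $U$ is regular with probability at least $1-N^{-5}$.*

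*Proof.* Let $\Sigma=R-cI$, so that $\|\Sigma\|_F^2\le2N$, and let $L=(\log N)^2$. Split $U=U^++U^-$ into independent parts, corresponding to the eigenvalues of $\Sigma$ above $L$ and at most $L$.

The covariance of $U^+$ has trace at most $2N/L$. Thus at least $N/2$ indices $l$ have $\mathrm{Var}(U_l^+)\le4/L$. Call this set $S$. Outside an event of probability $2Ne^{-L/8}$, we have $|U_l^+|\le1$ on $S$. Condition on such a value of $U^+$.

Let $Y^2=\sum_{l\in S}(\frac12-|U_l-m|)_+^2$, which is at most the number of coordinates in $I_m$. For $l\in S$, the variance of $U_l^-$ lies in $[(\tau+\tau_0)/2,\tau]$. Therefore

$$
\mathbb EY^2\ge C^{-1}Ne^{-(|m|+2)^2/(\tau+\tau_0)}\ge9n_m
$$

for a small enough $c_0$. The function $Y$ is 1-Lipschitz in $U^-$. By (F1), $\mathbb EY\ge(9n_m-L)^{1/2}\ge2\sqrt{n_m}$ and $\mathbb P(Y^2\le n_m)\le e^{-n_m/(2L)}$. A union bound over $\mathcal M$ finishes the proof. ∎

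Let $\nu_x=N(x,v)$, and let $\nu_x^{(k)}$ be its $k$-th derivative in $x$. For a function $f$ on $\mathbb R^J$, let $\|f\|_u$ be its $L^2$ norm under $\bigotimes_{l\in J}\nu_{u_l}$.

**Lemma A.2.** *There are a Hilbert space $\mathcal H$, orthonormal vectors $\mathbf e_{ik}\in\mathcal H$ for $i\le N$ and $k\le3$, and $C^1$ maps*

$$
\psi_{ik}(x)=\psi_k(x)+\sqrt N\,\omega(x)\,\mathbf e_{ik},\qquad \|\psi_k\|+\|\psi_k'\|+\sqrt N(|\omega|+|\omega'|)\le Cw,
$$

*with $\omega$ real-valued, that have the following property. Let $J\subset\{1,\dots,N\}$ omit at most one index. Let $f:\mathbb R^J\to[-1,1]$ be symmetric, and let $F=f*N(0,vI)$. For regular $u$, $k\le3$, and real numbers $d_{ij}$ indexed by distinct $i,j\in J$,*

$$
\Big|\sum d_{ij}\,\partial_i^k\partial_jF(u)\Big|\le\frac CN\|f\|_u\Big\|\sum d_{ij}\,\psi_{ik}(u_i)\otimes\psi_{j1}(u_j)\Big\|+\frac C{N^{5}}\sum|d_{ij}|.
$$

*Proof.* *Step 1: Pools of identically distributed observations.* This step adapts the blanket decomposition of Balle et al. (2019), using one blanket for each interval $I_m$.

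Let $\beta_m=N(m,v_0)$. Since $v_0<v$, there is $p_0\in(0,1)$ with $\nu_x\ge p_0\beta_m$ for all $x\in I_m$. Generate independent $Z_l\sim\nu_{u_l}$, $l\in J$, as follows. If $u_l\in I_m$, then with probability $p_0$ give unit $l$ the mark $m$ and draw $Z_l$ from $\beta_m$. Otherwise draw it from the residual law. Units outside all the $I_m$ are never marked. This includes the *extreme* units, those with $|u_l|\ge u_*$.

Let $\mathcal E$ be the event that every mark $m$ occurs at least $p_0n_m/2$ times. By the Chernoff bound, $\mathbb P(\mathcal E^c)\le N^{-5}$. The same bound holds after two more units are deleted.

*Step 2: The space $\mathcal H$.* Let $\mathcal K_m$ consist of the signed measures $\sigma$ on $\mathbb R$ with total mass zero and

$$
\|\sigma\|_m^2:=\frac1{n_m}\int\Big(\frac{d\sigma}{d\beta_m}\Big)^2d\beta_m<\infty .
$$

Let $\mathcal K=\bigoplus_m\mathcal K_m$, and write $[\sigma]_m$ for the copy of $\sigma$ in $\mathcal K_m$. On $\mathcal E$, define

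$$
\mathcal I\big([\sigma_1]_{m_1}\otimes\dots\otimes[\sigma_n]_{m_n}\big)=\text{average of }\prod_{t=1}^n\frac{d\sigma_t}{d\beta_{m_t}}(Z_{l_t}),
$$

where the average runs over distinct $l_1,\dots,l_n$ with marks $m_1,\dots,m_n$. Set $\mathcal I=0$ off $\mathcal E$.

Given the marks, products over different index sets are uncorrelated. At most $n!$ tuples share an index set, and there are at least $\prod_t(p_0n_{m_t}/4)$ tuples. Components with different multisets of marks are also uncorrelated, and at most $n!$ components share a multiset. Hence $\mathcal I$ extends linearly to $\mathcal K^{\otimes n}$, with $\|\mathcal I(T)\|_2\le C_n\|T\|$.

For a constant $p$ chosen in Step 3, let

$$
\mathcal H=\bigoplus_{n=1}^p\mathcal K^{\otimes n}\oplus\mathbb R^{3N},
$$

with the $\mathbf e_{ik}$ as basis of the last summand. For extreme $i\in J$, put $S_{ik}=(d\nu_{u_i}^{(k)}/d\nu_{u_i})(Z_i)$. For other $i$, put $S_{ik}=0$. Extend $\mathcal I$ to $\mathcal H\otimes\mathcal H$ by concatenating tensors and setting

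$$
\mathcal I(T\otimes\mathbf e_{ik})=\mathcal I(\mathbf e_{ik}\otimes T)=\mathcal I(T)S_{ik},\qquad
\mathcal I(\mathbf e_{ik}\otimes\mathbf e_{jk'})=1_{\mathcal E}1_{\{i\ne j\}}S_{ik}S_{jk'}.
$$

The $S_{ik}$ are centered, orthogonal Hermite polynomials of bounded variance. They are independent across $i$, and independent of the marks and the marked observations. Therefore

$$
\|\mathcal I(T)\|_2\le C\|T\|\qquad\text{for all }T\in\mathcal H\otimes\mathcal H. \tag{4}
$$

*Step 3: The maps $\psi_k$.* Take a smooth $\omega$ with values in $[0,1]$ and $|\omega'|\le2$, equal to $0$ for $|x|\le u_*$ and to $1$ for $|x|\ge u_*+1$. Take a smooth $\pi\ge0$ supported in $(-1,1)$ with $\sum_{m\in\mathbb Z}\pi(\cdot-m)=1$. Put $\omega_m(x)=(1-\omega(x))\pi(\gamma x-m)$. Then $\omega+\sum_{m\in\mathcal M}\omega_m=1$.

Gaussian integration gives $\int(d\nu_x/d\beta_m)^2d\beta_m=Ce^{(x-m)^2/(2v_0-v)}$. Derivatives in $x$ add only polynomial factors. Moreover,

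$$
\frac{(x-m)^2}{2v_0-v}+\frac{m^2}{2\tau_0}=\frac{x^2}{\kappa_1}+\Big(\frac1{2v_0-v}+\frac1{2\tau_0}\Big)(m-\gamma x)^2 .
$$

Recall that $\kappa_1>\kappa$ and $w(u_*)=\sqrt N$. It follows that, for some $\varepsilon>0$ and all $x$ in the support of $\omega_m$,

$$
\|\beta_m-\nu_x\|_m+\sum_{k=1}^4\|\nu_x^{(k)}\|_m\le\min\{CN^{-1/2}w(x),\,N^{-\varepsilon}\}. \tag{5}
$$

Let $p=\lceil5/\varepsilon\rceil$ and

$$
\psi_k(x)=\sqrt N\sum_m\omega_m(x)\sum_{n=0}^{p-1}[\nu_x^{(k)}]_m\otimes[\beta_m-\nu_x]_m^{\otimes n}.
$$

The bounds by $Cw$ in the statement follow from (5) and $w(u_*)=\sqrt N$.

*Step 4: Representation of the derivatives.* We show that

$$
\partial_i^k\partial_jF(u)=\frac1N\,\mathbb E\big[f(Z)\,\mathcal I\big(\psi_{ik}(u_i)\otimes\psi_{j1}(u_j)\big)\big]+O(N^{-5}). \tag{6}
$$

The lemma then follows from (4) and the Cauchy–Schwarz inequality.

Finite signed measures on finite multisets of reals form a commutative algebra. The product of two measures is the image of their product measure under union. The variation norm is submultiplicative, and a measure on $\mathbb R$ is viewed as a measure on singletons. Being symmetric, $f$ is a function of multisets of size $|J|$. Set it to zero on all others.

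Adjoin indeterminates $b_m^{\pm1}$, $m\in\mathcal M$. The norm of a Laurent polynomial is the sum of the variation norms of its coefficients. Define a linear functional by

$$
\Lambda\Big(\alpha\prod_mb_m^{t_m}\Big)=\int f\,d\Big(\alpha\prod_m\beta_m^{t_m}\Big)
$$

if all $t_m\ge0$, and by zero otherwise. Then $|\Lambda(Y)|\le\|Y\|$.

Put $\hat\nu_l=(\nu_{u_l}-p_0\beta_m)+p_0b_m$ if $u_l\in I_m$, and $\hat\nu_l=\nu_{u_l}$ for the remaining units. Let $Q=\prod_{l\in J\setminus\{i,j\}}\hat\nu_l$. Then

$$
\partial_i^k\partial_jF(u)=\Lambda\big(\nu_{u_i}^{(k)}\nu_{u_j}^{(1)}Q\big).
$$

The exponents in $Q$ count the marks. Its coefficients are the sub-probability laws of the unmarked observations. By Step 1, $Q=Q_0+Q_1$, where $\|Q_0\|\le1$, $\|Q_1\|\le N^{-5}$, and every monomial of $Q_0$ has $t_m\ge p_0n_m/2$ for all $m$.

Call $Y$ *tame* if its norm and the absolute values of its exponents are bounded by constants. Let $g_m(x)=(\beta_m-\nu_x)/b_m$. For tame $Y$, and for $x$ with $\omega_m(x)\ne0$,

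$$
\Lambda\big((b_m-\beta_m)YQ_0\big)=0,\qquad \big|\Lambda\big(g_m(x)^pYQ_0\big)\big|\le CN^{-5}. \tag{7}
$$

The first relation holds because no negative exponent occurs. For the second, each term contains a factor $(\beta_m-\nu_x)^p\beta_m^{t-p}$ with $t\ge p_0n_m/4$. Its density with respect to $\beta_m^t$ is a degenerate U-statistic. Its variation norm is thus at most

$$
\binom tp^{-1/2}n_m^{p/2}\,\|\beta_m-\nu_x\|_m^p\le CN^{-5}.
$$

Write $Y\equiv Y'$ if $Y-Y'$ is a sum of boundedly many tame multiples of the elements $b_m-\beta_m$ and $g_m(x)^p$ in (7). Define the tame element

$$
\Psi_k(x)=\sum_m\omega_m(x)\frac{\nu_x^{(k)}}{b_m}\sum_{n=0}^{p-1}g_m(x)^n .
$$

We have $\hat\nu_i\equiv\nu_{u_i}$ and $\nu_x/b_m\equiv1-g_m(x)$. Summing the geometric series gives $\Psi_k(u_i)\hat\nu_i\equiv(1-\omega(u_i))\nu_{u_i}^{(k)}$. By (7), up to an error $O(N^{-5})$, the left side of (6) equals

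$$
\Lambda\Big(\big\{\Psi_k(u_i)\hat\nu_i+\omega(u_i)\nu_{u_i}^{(k)}\big\}\big\{\Psi_1(u_j)\hat\nu_j+\omega(u_j)\nu_{u_j}^{(1)}\big\}Q\Big).
$$

It remains to read this expression as an expectation. The product $\hat\nu_i\hat\nu_jQ$ describes the whole marked sample. On $\mathcal E$, a factor $\sigma/b_m$ replaces the law of one observation with mark $m$ by $\sigma$. Since $f$ is symmetric, this is the same as weighting by $d\sigma/d\beta_m$ at any such observation, with distinct observations for distinct factors. Averaging over these choices gives $\mathcal I$.

If $\omega(u_i)\ne0$, then unit $i$ is extreme, and replacing $\hat\nu_i$ by $\nu_{u_i}^{(k)}$ is the same as weighting by $S_{ik}$. The event $\mathcal E^c$ contributes $O(N^{-5})$ by tameness. This proves (6). ∎

Let $\mu=\mathbb E\psi_1(U_1)$ and $\chi_l=\psi_{l1}(U_l)-\mu$. Then $\|\mu\|\le C$ and $\|\chi_l\|\le Cw(U_l)$.

**Lemma A.3.** *Let $R\in\mathcal R(c,\rho)$. For every vector $a$ with $a_i=0$, and every symmetric matrix $D$ with zero diagonal,*

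$$
\Big\|w(U_i)\sum_la_l\chi_l\Big\|_q\le C\|R\|^{1/2}\|a\|,\qquad
\Big\|\sum_{i,j}D_{ij}\chi_i\otimes\chi_j\Big\|_q\le C\|D\|_F(1+\|A\|_F).
$$

*Proof.* We have $\mathbb E\chi_l=\mu_0\mathbf e_{l1}$ with $|\mu_0|\le C$. Let $p_1=1+1/\eta$. By (F2), choose $\varrho_0>0$ such that $T_\varrho$ contracts $L^{1+\eta}$ into $L^{2p_1}$ for $|\varrho|\le\varrho_0$. Call a pair $(i,l)$ *light* if $|R_{il}|\le\tau\varrho_0$.

Conditioning a function of $U_l$ on $U_i$ applies $T_\varrho$ with $\varrho=R_{il}/\tau$. For light pairs, (3) and the factorization $T_\varrho=T_{\varrho_0}T_{\varrho/\varrho_0}$ give

$$
\big\|\mathbb E[w(U_l)^2\mid U_i]\big\|_{p_1}\le C,\qquad \big\|\mathbb E[\chi_l\mid U_i]-\mathbb E\chi_l\big\|_{2p_1}\le C|R_{il}|. \tag{8}
$$

Suppose first that $a$ is supported on the light partners of $i$, and let $V=\sum_la_l\chi_l$. Applying (F1) conditionally on $U_i$,

$$
\mathbb E[\|V\|^2\mid U_i]\le\|\mathbb E[V\mid U_i]\|^2+C\|R\|\sum_la_l^2\,\mathbb E[w(U_l)^2\mid U_i].
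$$

By (8), the $L^{p_1}$ norm of the right side is at most

$$
C\Big(\|a\|+\sum_l|a_lR_{il}|\Big)^2+C\|R\|\|a\|^2\le C\|R\|\|a\|^2,
$$

since $\sum_lR_{il}^2=(R^2)_{ii}\le\|R\|$. Hölder's inequality and (3) now give

$$
\mathbb E\big[w(U_i)^2\|V\|^2\big]\le C\|R\|\|a\|^2. \tag{9}
$$

Unit $i$ has at most $C\|R\|$ other partners $l$. By (3), each contributes at most $C|a_l|$ in $L^q$. The Cauchy–Schwarz inequality proves the first claim.

For the second claim, at most $C\|A\|_F^2$ pairs are not light. By (3), they contribute at most $C\|D\|_F\|A\|_F$. Let $\Gamma$ be the sum over light pairs. By (8),

$$
\|\mathbb E\Gamma\|\le\mu_0^2\|D\|_F+C\sum_{i\ne j}|D_{ij}R_{ij}|\le C\|D\|_F(1+\|A\|_F).
$$

By (F1) and (9),

$$
\mathbb E\|\Gamma-\mathbb E\Gamma\|^2\le C\|R\|\sum_i\mathbb E\Big[w(U_i)^2\Big\|\sum_{j:\,(i,j)\text{ light}}D_{ij}\chi_j\Big\|^2\Big]\le C\|R\|^2\|D\|_F^2 .
$$

Finally, $\|R\|\le1+\|A\|_F$ and $q\le2$. ∎

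For $1/N\le\delta\le1$, let $\mathcal C_\delta$ be the set of $N\times N$ matrices in $\mathcal R(c,\rho)$ with $\Delta\le\delta$. This set is convex, contains $I$, and is invariant under relabeling. Its members satisfy $\|R\|\le2\sqrt N$.

**Lemma A.4.** *Let $\phi:\mathbb R^N\to[-1,1]$ be symmetric, and let $M=\sup_{R\in\mathcal C_\delta}\|\phi\|_{L^{q'}(P_R)}$. For every $R\in\mathcal C_\delta$,*

$$
\Big|\int\phi\,dP_R-\int\phi\,dP_I\Big|\le C\delta M+CN^{-2}.
$$

*Proof.* Write $\mathbb E_R$ for expectation over $U\sim N(0,R-cI)$. Put

$$
F_0=\phi*N(0,cI),\qquad F_1=N^{-1/2}\sum_l\partial_lF_0 .
$$

Then $\int\phi\,dP_R=\mathbb E_RF_0$.

Each $F\in\{F_0,F_1\}$ has the form $f*N(0,vI)$, with $f$ symmetric and $f^2\le C\,\phi^2*N(0,(c-v)I)$. For $F_1$, this follows by differentiating the kernel $N(0,(c-v)I)$ and applying the Cauchy–Schwarz inequality. Since $q'\ge2$, Jensen's inequality shows that $\|f\|_U$ has $L^{q'}$ norm at most $CM$.

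The partial derivatives of $F$ of bounded order are bounded by constants. Lemmas A.1 and A.2 and Hölder's inequality therefore give, for every $R\in\mathcal C_\delta$,

$$
\Big|\mathbb E_R\sum d_{ij}\partial_i^k\partial_jF\Big|\le\frac{CM}N\Big\|\sum d_{ij}\psi_{ik}(U_i)\otimes\psi_{j1}(U_j)\Big\|_q+\frac C{N^5}\sum|d_{ij}|. \tag{10}
$$

The same bound holds with $\partial_hF$ in place of $F$, provided that the index $h$ does not occur in the sum. To see this, apply Lemma A.2 to $\int f\,\nu_{u_h}^{(1)}(dx_h)$. This function is bounded, symmetric in the other coordinates, and has norm at most $C\|f\|_u$.

*Step 1: Comparing two units.* Fix $R\in\mathcal C_\delta$ and $k\in\{1,2\}$, and let $m_i=\mathbb E_R\partial_i^kF$. Let $R'$ be $R$ with the labels $i$ and $j$ exchanged. By symmetry, $m_j=\mathbb E_{R'}\partial_i^kF$. Put $a_l=R_{il}-R_{jl}$ for $l\notin\{i,j\}$. By (F3),

$$
m_i-m_j=\int_0^1\mathbb E_{tR+(1-t)R'}\sum_{l\ne i,j}a_l(\partial_i-\partial_j)\partial_l\partial_i^kF\,dt .
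$$

Note that $\sum_la_l\psi_{l1}(U_l)=(r_i-r_j)\mu+\sum_la_l\chi_l$. Both versions of (10), together with Lemma A.3, yield

$$
|m_i-m_j|\le\frac{CM}N(z_i+z_j)+CN^{-4},\qquad z_i=|r_i|+N^{1/4}\Big(\sum_lA_{il}^2\Big)^{1/2}.
$$

Here $\|z\|^2\le2N^{3/2}(s_3+s_2)\le2N^{3/2}\delta$. For any vector $\alpha$ with $\sum_i\alpha_i=0$, it follows that

$$
\Big|\sum_i\alpha_im_i\Big|=\frac1N\Big|\sum_{i,j}\alpha_i(m_i-m_j)\Big|\le C\|\alpha\|\big(N^{-1/4}\sqrt\delta\,M+N^{-7/2}\big). \tag{11}
$$

*Step 2: Interpolating to the identity.* By (F3), it suffices to bound $\sum_{i\ne j}A_{ij}\,\mathbb E_{I+tA}\partial_i\partial_jF_0$ uniformly in $t\in[0,1]$. For $i\ne j$, write

$$
A_{ij}=\frac{s_1}{N-1}+(\alpha_i+\alpha_j)+D_{ij},\qquad\alpha_i=\frac{r_i-s_1}{N-2},
$$

and set $D_{ii}=0$. Then $\sum_i\alpha_i=0$ and $\|\alpha\|\le CN^{-1/4}\sqrt\delta$. The matrix $D$ has zero row sums. It is therefore orthogonal to the other two parts, and $\|D\|_F\le\|A\|_F\le\sqrt{N\delta}$. We bound the three parts in turn, up to errors $O(N^{-2})$.

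The constant part contributes at most $C|s_1|M$, by (10), (3) and the triangle inequality.

The second part is the expectation of

$$
2\sqrt N\sum_i\alpha_i\partial_iF_1-2\sum_i\alpha_i\partial_i^2F_0 .
$$

By (11), applied at $I+tA\in\mathcal C_\delta$, it contributes at most $C\delta M$.

In the third part, the zero row sums allow us to replace $\psi_{i1}(U_i)$ by $\chi_i$ in (10). By Lemma A.3, the contribution is at most $CMN^{-1}\sqrt{N\delta}(1+\sqrt{N\delta})$. This is at most $C\delta M$, because $N\delta\ge1$. ∎

### A.2 Proof of Theorem 2.1

Let $L_R=dP_R/dP_I$. The noise channel $x\mapsto\sqrt t\,x+\sqrt{1-t}\,Z$, with $Z\sim N(0,I)$, sends $P_{I+A}$ to $P_{I+tA}$. Hence $L_{I+tA}=T_{\sqrt t}L_{I+A}$.

*Step 1: Upper bounds with an extra term $1/N$.* We show that

$$
\mathrm{TV}(P_R,P_I)\le C(\Delta+1/N),\qquad\mathrm H^2(P_R,P_I)\le C(\Delta+1/N)^q. \tag{12}
$$

Both bounds are trivial for bounded $N$ or for $\Delta>1$. Otherwise let $\delta=\max\{\Delta,1/N\}$. The first bound is Lemma A.4 with $q=1$ and $\rho=1-c$.

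For the second, let $h=\sup_{R\in\mathcal C_\delta}\mathrm H(P_R,P_I)$. For $R\in\mathcal C_\delta$, take $\phi=(\sqrt{L_R}-1)/(\sqrt{L_R}+1)$. Then $\int\phi\,d(P_R-P_I)=\mathrm H^2(P_R,P_I)$. For every $R'\in\mathcal C_\delta$,

$$
\|\phi\|_{L^2(P_{R'})}\le\|\phi\|_{L^2(P_I)}+\mathrm H(P_{R'},P_I)\le2h .
$$

Thus $M\le(2h)^{2/q'}$, and Lemma A.4 gives $h^2\le C\delta h^{2/q'}+CN^{-2}$. This implies $h^2\le C\delta^q$.

*Step 2: Removing the term $1/N$.* If $\|A\|_F\ge1/12$, then $\Delta\ge1/(144N)$ and (12) suffices. Otherwise write $A=tA_0$, with $\|A_0\|_F=1/4$ and $0\le t<1/3$. In this step, norms are taken under $P_I$.

The matrix $R_0=I+A_0$ lies in $\mathcal R(3/4,1/4)$, where $q=2$ is allowed. Hence $h_0:=\mathrm H(P_{R_0},P_I)\le C\Delta(R_0)$.

Let $\ell=L_{R_0}-1$. By convexity, $\|L_{R_0}\|_2^2\le\det(I-A_0^2)^{-1/2}\le2$. On $\{\ell\le1\}$ we have $|\ell|\le3|\sqrt{L_{R_0}}-1|$, and on $\{\ell>1\}$ we have $\ell\le6(\sqrt{L_{R_0}}-1)^2$. By (F2) and Hölder's inequality,

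$$
\|T_{1/\sqrt3}\,\ell\|_2\le\|\ell\|_{4/3}\le3h_0+\|\ell1_{\{\ell>1\}}\|_1^{1/2}\|\ell\|_2^{1/2}\le C\Delta(R_0).
$$

The function $\ell$ is even and centered, so its Hermite components are $\ell_2,\ell_4,\dots$. The first is $\ell_2=\frac{s_1(R_0)}{N-1}\sum_{i<j}x_ix_j$, which has norm at most $|s_1(R_0)|$. Therefore

$$
\|L_R-1\|_2^2=\sum_{m\ge1}t^{2m}\|\ell_{2m}\|_2^2\le s_1(R)^2+C(3t)^4\Delta(R_0)^2\le C\Delta(R)^2,
$$

because $t^2\Delta(R_0)\le\Delta(R)$. Both distances are at most $\|L_R-1\|_2$, and $\Delta\le1$ in this case. The upper bounds follow.

*Step 3: The lower bound.* Suppose that $\Delta\le1$, so that $\|A\|\le\sqrt N$. Let $\iota=\mathbf 1/\sqrt N$. For real $a$ and purely imaginary $z$,

$$
\varphi_R(a,z):=\int e^{\mathrm ia\xi+z\|x\|^2/2}\,dP_R=\det(I-zR)^{-1/2}\exp\Big\{-\frac{a^2}2\iota'R(I-zR)^{-1}\iota\Big\}.
$$

Take $z\in\{0,z_0\}$ with $z_0=\mathrm i/(2\sqrt N)$, and put $y=z/(1-z)$. Then $|y|\|A\|\le1/2$. Since $I-zR=(1-z)(I-yA)$ and $\mathrm{tr}A=0$, we get $\varphi_R/\varphi_I=e^{\mathcal D}$, where

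$$
\mathcal D(a,z)=\sum_{m\ge2}\frac{y^m\,\mathrm{tr}A^m}{2m}-\frac{a^2}{2(1-z)^2}\Big\{s_1+y\,\iota'A(I-yA)^{-1}A\iota\Big\}.
$$

At $z=z_0$ we have $|y|\asymp N^{-1/2}$. The first term of the series has modulus $|y|^2\|A\|_F^2/4$, and the remaining terms sum to at most $|y|^2\|A\|_F^2/6$. So the series has modulus of order $s_2$.

Next, $\|A\iota\|^2=\sqrt Ns_3$. For $|x|\le1/2$, the number $(1-x)^{-1}$ has real part at least $2/3$ and modulus at most $2$. So the last term in braces has modulus of order $s_3$.

Consequently, the largest of $|\mathcal D(1,0)|$, $|\mathcal D(0,z_0)|$ and $|\mathcal D(1,z_0)|$ is of order $\Delta$. At these three points $|\varphi_I|\ge e^{-1}$. If $\Delta\le\delta_1$ for a small absolute constant $\delta_1$, it follows that

$$
2\,\mathrm{TV}(P_R,P_I)\ge\max|\varphi_R-\varphi_I|\ge\Delta/C.
$$

If $\Delta>\delta_1$, apply the noise channel with $t$ chosen so that $\Delta(I+tA)=\delta_1$. This cannot increase the distance.

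The argument uses only functions of $(\xi,\zeta)$. Moreover, the law of $(\xi,\zeta)$ after the channel depends on the input only through its own $(\xi,\zeta)$. The lower bound therefore holds for this pair. Formula (2) follows from $\mathrm{TV}\le\mathrm H\le\sqrt2$. ∎

### A.3 Proof of Proposition 2.1

Here $q_*=(1+\rho)/(2\rho)$. Fix $t\in(0,1)$. Let $\lfloor\sqrt{tN}\rfloor$ units have pairwise correlation $\rho$, generated by a common standard normal factor $f$, and let all other units be independent. Then $R\in\mathcal R(c,\rho)$ and $\lim_N\Delta(R)\le3t$.

Let $\bar\Phi$ be the standard normal tail function. For fixed $y$, put

$$
Y=\{N\bar\Phi(y)\}^{-1/2}\sum_i\big(1_{\{x_i>y\}}-\bar\Phi(y)\big).
$$

As $N\to\infty$ under $P_I$, $Y$ converges in law to a centered normal variable $Z$ with variance at most one. Under $P_R$, conditioning on $f$ shows that it converges to $Z+\sqrt t\,m(f)$. Here $Z$ and $f$ are independent, and $m$ is the increasing function

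$$
m(f)=\bar\Phi(y)^{-1/2}\Big\{\bar\Phi\Big(\frac{y-\sqrt\rho f}{\sqrt{1-\rho}}\Big)-\bar\Phi(y)\Big\}.
$$

Take $q_1\in(q_*,q)$, $f_0=\{2q_1\log(1/t)\}^{1/2}$ and $y=2\sqrt\rho f_0/(1+\rho)$. The relation $\log\bar\Phi(x)\sim-x^2/2$ gives $\log m(f_0)\sim f_0^2/(4q_*)$ as $t\to0$. Hence $\sqrt t\,m(f_0)\ge t^{-\varepsilon}$ for some $\varepsilon>0$ and all small $t$.

Under $P_R$, the event $\{Y>t^{-\varepsilon}\}$ has limiting probability at least $\bar\Phi(f_0)/2=t^{q_1+o(1)}$. Under $P_I$, its limiting probability is at most $\bar\Phi(t^{-\varepsilon})$. Thus $\liminf_N\mathrm H^2(P_R,P_I)\ge t^{q_1+o(1)}$. Divide by $(3t)^q$ and let $t\to0$. ∎

### A.4 Proof of Theorem 2.2

Let $\mathrm H_g=\mathrm H(P_{R_g},P_I)$. The Hellinger affinity of the two product laws is $\mathcal A=\prod_g(1-\mathrm H_g^2/2)$. Le Cam's inequalities (Tsybakov 2009, Section 2.4) give

$$
\mathcal A^2/2\le\mathrm{Err}\le\mathcal A,\qquad\mathrm{Err}\ge1-\Big(\sum_g\mathrm H_g^2\Big)^{1/2}.
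$$

By (2), $\sum_g\mathrm H_g^2\asymp D_G$, which gives the two-sided bound. If $\max_g\Delta(R_g)$ is small enough, then all $\mathrm H_g\le1$, and $\mathcal A\ge\exp(-\sum_g\mathrm H_g^2)$. This gives the second lower bound. The order of $G^*(R)$ follows from the two-sided bound. ∎

### A.5 Proof of Theorem 2.3

Take $\sigma=1$. Put $n=\min_gN_g$, $a_1=1+\max_g|s_{1g}|$ and $a_2=1+\max_gs_{2g}$. Both $a_1$ and $a_2$ are at most $Kn$.

Let $\xi_g$ and $\zeta_g$ be computed from $\epsilon_g$. They are unaffected by the permutation. By (1) and (F2), $\|\xi_g\|_p\le C_p\sqrt{a_1}$ and $\|\zeta_g\|_p\le C_p\sqrt{a_2}$. All moments of $\|\epsilon_g\|/\sqrt{N_g}$ are bounded.

*Step 1: Estimation error.* The covariance matrix of $P_{R_g}$ has eigenvalues $1+s_{1g}$ and $1-s_{1g}/(N_g-1)$, both at most $a_1$. The vector $d=\epsilon-e$ is a projection of $\epsilon$ of fixed rank, so $\|d\|^2=O_P(a_1)$. Assumption 3 gives

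$$
\max_g\|d_g\|^2\le K\|d\|^2/G=O_P(a_1/G).
$$

Since $\|e\|^2=\|\epsilon\|^2-\|d\|^2$,

$$
\hat\sigma^2-1=O_P\Big(\sqrt{\frac{a_2}{nG}}+\frac{a_1}{nG}\Big)=O_P(G^{-1/2}).
$$

We also have $|\hat\sigma\hat\xi_g-\xi_g|\le\|d_g\|$ and

$$
\hat\sigma^2\hat\zeta_g-\zeta_g=\frac{\|d_g\|^2-2d_g'\epsilon_g-N_g(\hat\sigma^2-1)}{\sqrt{2N_g}}.
$$

Write $\langle y\rangle=(G^{-1}\sum_gy_g^4)^{1/4}$. These relations give $\langle\hat\xi-\xi\rangle=O_P(\sqrt{a_1/G})$. When $a_1=O(1)$, they also give $\langle\hat\zeta-\zeta\rangle=O_P(\sqrt{a_2/G})$.

*Step 2: Expansion of the statistics.* Step 1, Hölder's inequality, (1) and Chebyshev's inequality yield

$$
\begin{aligned}
\hat s_1&=\bar s_1+O_P(a_1G^{-1/2}),\\
\hat s_2&=\bar s_2+O_P(a_2G^{-1/2})&&\text{if }a_1=O(1),\\
\hat s_3&=\bar s_3+O(\textstyle\max_g|s_{1g}|)+O_P(G^{-1/2})&&\text{if }a_1+a_2=O(1).
\end{aligned}
$$

Under $H_0$, these show that $W=O_P(1)$.

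Suppose that $\sqrt G\,\bar\Delta\to\infty$. From any subsequence, extract a further one along which each $\sqrt G|\bar s_j|$ has a limit in $[0,\infty]$. Let $j$ be the first index with an infinite limit. By Assumption 3, $\max_g|s_{ig}|=O(G^{-1/2})$ for all $i<j$. The $j$-th expansion therefore applies, and its remainder is $O_P\{(1+|\bar s_j|)G^{-1/2}\}=o_P(|\bar s_j|)$. Hence $W\to\infty$ in probability.

*Step 3: The converse.* Along a subsequence on which $\sqrt G\,\bar\Delta$ is bounded, Assumption 3 gives $\max_g\Delta(R_g)=O(G^{-1/2})$ and $D_G=O(1)$. By Theorem 2.2, $\mathrm{Err}$ stays bounded away from zero along it. ∎
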